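# How Small Can a Secret Observer Be? Monitoring and Enforcing Separate $K$-Step Opacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Separate $K$-step opacity, which includes weak $K$-step opacity, requires that an intruder cannot locate a secret within its last $K$ observations. For a nondeterministic automaton with $n$ states, the secret observer of Wintenberg, Blischke, Lafortune, and Ozay detects violations online with $O(2^{n(K+3)})$ states. We determine how far this bound can be improved. As $n$ and $K$ grow, with no restriction on the alphabet, the optimal worst-case size of a deterministic monitor is $2^{(1+o(1))nK}$ for $K\le 2^n/4$ and $K^{(1+o(1))2^n/4}$ for larger $K$. We then consider enforcement by deadlock-free supervision or by replacement of events. For $K\le 2^{cn}$, where $c>0$ is a constant, and an alphabet size $\ell$ between a constant and $2^n$, deciding enforceability takes deterministic time $2^{\Theta(n+K\log\ell)}$. This lower bound is unconditional. Under the Strong Exponential Time Hypothesis, the leading constant of the exponent $nK$ is also optimal for enforcement over unrestricted alphabets.

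## 1 Introduction

A system that reports its activity over a network may disclose information long after the fact, since new observations can rule out innocent explanations of old ones. The notions of $K$-step opacity forbid such disclosures for $K$ observations. When a system lacks this property, one would like to detect each disclosure as it happens [3], or to prevent it by supervision [8] or obfuscation [9].

These tasks call for an automaton that follows the intruder's knowledge forward in time. For a system with $n$ states and $\ell$ events, the estimator of Saboori and Hadjicostis [2] has $O((\ell+1)^K2^n)$ states. Wintenberg et al. [1] divide $K$-step opacity into joint and separate notions and construct a *secret observer* for each. Their bounds are polynomial in $K$ for the joint notions. For the two separate notions they are $2^{n(K+2)}$ and $2^{n(K+3)}$, the latter for weak $K$-step opacity.

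For offline verification, the dependence on $K$ has since been removed. Improving on the two-way observer [4], Balun and Masopust [5] verify weak $K$-step opacity in time $2^n\,\mathrm{poly}(n,\ell)$. The conditional lower bounds of [7] are accordingly independent of $K$. Enforcement methods still track whole collections of delayed estimates [10, 11]. We know of no published lower bound that explains the dependence on $K$ in monitoring or enforcing the separate notions.

Our first contribution is the asymptotically optimal size of a monitor for both separate notions (Theorem 1). In the worst case over all alphabets, as $n,K\to\infty$, its logarithm is
$$(1+o(1))\cdot\min\{K,2^{n-2}\}\cdot\max\{n,\log K\}.$$
Thus the exponent in [1] is asymptotically exact up to $K=2^n/4$, after which the growth becomes polynomial in $K$. The main step is an extremal result: although a monitor could conceivably need to remember all $2^n$ sets of states at once, only about a quarter of them can ever matter. Six events suffice to attain the resulting degree asymptotically (Theorem 2).

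Our second contribution shows that enforcement algorithms cannot escape the exponential cost by avoiding monitors. For $K\le2^{cn}$ and $\ell$ between a constant and $2^n$, the two enforcement problems of Section 4 require time $2^{\Omega(n+K\log\ell)}$, with no complexity assumption (Theorem 3). This matches the upper bound. Under the Strong Exponential Time Hypothesis (SETH), time $\mathrm{poly}(\ell)\,2^{(1-\varepsilon)nK}$ is impossible for large fixed $K$ (Theorem 4).

Several ingredients have precedents. Ganardi et al. [12] summarize sliding windows by time stamps, and show that the number of stamps can be exponential in the size of an automaton. Pruning sets by inclusion underlies the Dedekind-number bound for the "forever" operator [13], which has no window. Our reduced observer combines these two ideas, which alone give degree $2^n$. A secret state that generates every string is familiar from reductions of universality to opacity [16, 7]. Unconditional bounds for games via alternation go back to [14, 15]. What we add to that method is a way to store $\Theta(wK)$ bits in the intruder's knowledge of $O(w+\log K)$ states.

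Section 2 constructs and analyzes the reduced observer. Section 3 gives matching examples. Section 4 formulates enforcement as a game and develops the storage mechanism. Section 5 derives the time lower bounds, and Section 6 concludes.

### 1.1 Preliminaries & notation

A *system* is a nondeterministic finite automaton $\mathcal A=(X,\Sigma,\delta,X_0)$ with observable events $\Sigma_o$, secret states $X_S$, and nonsecret states $X_{NS}=X\setminus X_S$. We write $n=|X|$ and $\ell=|\Sigma|$. Logarithms have base 2.

A *run* is a path from an initial state, and its *observation* is its string of observable events. A run with observation $e_1\cdots e_t$ has *epochs* $0,\dots,t$, where epoch $i$ consists of the states visited after $e_i$ and before $e_{i+1}$. Following [1], an epoch is *secret of type 1* if it contains a secret state, and *secret of type 2* if it contains only secret states.

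We fix either type throughout. All our lower bounds use fully observable systems, for which the types coincide.

## 2 Monitors for separate $K$-step opacity

In this section we identify the information that a monitor must retain and bound its amount.

### 2.1 Safe observations & monitors

**Definition 1.** Let $\gamma$ be an observation of length $t$. A run with observation $\gamma$ *covers* epoch $i$ if its $i$th epoch is nonsecret. Let $S_i(\gamma)$ be the set of end states of such runs. The *window* consists of the epochs $i$ with $\max\{0,t-K\}\le i\le t$. We call $\gamma$ *safe* if $S_i(\gamma)\ne\emptyset$ for every $i$ in the window.

A system is separately $K$-step opaque in the sense of [1] exactly when all its observations are safe. For type 2 this is weak $K$-step opacity.

**Definition 2.** A *monitor* is a deterministic automaton over $\Sigma_o$ that, for every observation $\gamma$ whose proper prefixes are safe, accepts $\gamma$ if and only if $\gamma$ is safe. Let $\mathrm{mon}(n,K)$ be the least number such that every $n$-state system has a monitor with at most that many states.

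A monitor only has to find the first violation, which strengthens the lower bounds. The monitor constructed next classifies all observations correctly.

### 2.2 The reduced observer

Let $T_e(S)$ be the set of states reached from $S$ by the observable event $e$ followed by unobservable events. Then
$$S_i(\gamma e)=T_e(S_i(\gamma))\qquad(i\le t).\tag{1}$$
The new set $S_{t+1}(\gamma e)$ depends only on $e$ and on the *estimate* of $\gamma$, that is, the set of end states of all runs with observation $\gamma$.

The secret observer stores the estimate and every set in the window. Some of these sets are unnecessary.

**Definition 3.** Epoch $i$ of $\gamma$ is *essential* if no epoch $j>i$ satisfies $S_j(\gamma)\subseteq S_i(\gamma)$. Let $E_n$ be the largest number of essential epochs of any observation of any $n$-state system.

Essential epochs have distinct sets, so $E_n\le2^n$.

**Approach 1 (Reduced observer).** After $\gamma$, store its estimate and the pairs $(t-i,S_i(\gamma))$ for the essential epochs $i$ in the window. Accept if no stored set is empty. ◊

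**Proposition 1.** *The reduced observer is a monitor, and*
$$\log\mathrm{mon}(n,K)\le n+\min\{K+1,2^n\}+\min\{K+1,E_n\}\log\max\{K+1,2^n\}.\tag{2}$$

*Proof.* For any $i$, the last epoch $j\ge i$ with $S_j\subseteq S_i$ is essential, and it lies in the window if $i$ does. Hence the acceptance rule is correct.

By (1), an inessential epoch remains inessential. The next state is therefore obtained by updating the stored data, adding the new set, and deleting pairs that have expired or whose set contains a more recent one.

A state consists of an estimate and a matching between the $K+1$ delays and the $2^n$ sets, with at most $\min\{K+1,E_n\}$ pairs. Choosing the matched elements on the smaller side, and then their partners, gives (2). ∎

### 2.3 The number of essential epochs

Once there are many essential epochs, the later dynamics must keep all their sets distinct. We show that this leaves little freedom to create further sets.

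**Proposition 2.** $E_n\le\bigl(1+O(\log n/\sqrt n)\bigr)\,2^{n-2}$.

*Proof.* Let $n\ge3$. Fix $\gamma=e_1\cdots e_t$, and write $S_i=S_i(\gamma)$ and $r=|X_{NS}|$. Let $\hat X_i$ be the estimate of $e_1\cdots e_i$. For $i\ge1$, let $F_i=\delta(\hat X_{i-1},e_i)$ be the set of states in which epoch $i$ can begin.

For $x\in\hat X_i$, define the *row* $\rho_i(x)$ as the set of end states of paths from $x$ with observation $e_{i+1}\cdots e_t$. For type 1, we exclude paths that start with an unobservable event. Let $R_i$ be the family of all unions of rows at epoch $i$. We use three facts.

- **(a)** If $j<i$, then $S_j\in R_i$. Moreover, $S_j$ is determined by the subset of $F_i$ that is entered by runs with observation $e_1\cdots e_i$ covering $j$.
- **(b)** If $i<i'$, every row at $i'$ is contained in a row at $i$.
- **(c)** For $i\ge1$, we have $S_i=\bigcup_{x\in J_i}\rho_i(x)$ for a set $J_i$ with $F_i\cap X_{NS}\subseteq J_i\subseteq\hat X_i\cap X_{NS}$.

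Fact (a) follows by cutting runs at the end and at the beginning of epoch $i$. For (b), take a run to $x'\in\hat X_{i'}$ and let $x$ be its last state in epoch $i$. Then $\rho_{i'}(x')\subseteq\rho_i(x)$. For (c), take $J_i=S_i(e_1\cdots e_i)$ for type 1 and $J_i=\hat X_i\cap X_{NS}$ for type 2.

Put $\lambda=\lceil\log n\rceil$ and $h=2^{n-2}+2^{n-\lambda+1}$. Call a row *large* if it has at least $\lambda$ elements. Call an essential epoch *late* if more than $h$ essential epochs precede it. For late $i$, fact (a) gives $|R_i|>h$ and $|F_i|\ge n-1$. Hence $|J_i|\in\{r-1,r\}$. We count the late epochs in two cases.

*Case 1: some state of $J_i$ has a large row.* At a late epoch, at most one state has a large row. Indeed, if two did, at most $2^{n-2}$ unions would use neither row, and at most $2\cdot2^{n-\lambda}$ sets would contain one of them. This contradicts $|R_i|>h$.

Let $W$ be the large row of the last late epoch that has one. By (b), the unique large row of every earlier late epoch contains $W$. Thus $S_i\supseteq W$ throughout this case, which accounts for at most $2^{n-\lambda}$ epochs.

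*Case 2: no state of $J_i$ has a large row.* Every member of $R_i$ is the union of a subset of $S_i$ and some rows of states outside $J_i$. Hence
$$2^{n-2}<|R_i|\le2^{|S_i|}\,2^{n-|J_i|},$$
so $|S_i|\ge|J_i|-1\ge r-2$.

For an upper bound, assign each element of $S_i$ to one state of $J_i$ whose row contains it. Let $x_1,\dots,x_q$ be the states that receive at least two elements. Then $|S_i|\le r+q\lambda$, and the rows of $x_1,\dots,x_q$ contain pairwise disjoint pairs of elements, one pair each.

Consider a member $\bigcup_{x\in A}\rho_i(x)$ of $R_i$. Either $A$ contains at most $3q/8$ of the states $x_1,\dots,x_q$, or the union contains at least $3q/8$ of the pairs. A uniformly random subset of $X$ contains each of these states independently with probability $1/2$, and each pair independently with probability $1/4$. By Hoeffding's inequality, each alternative holds for at most $2^n\exp(-q/32)$ subsets of $X$. Therefore $1/4<2\exp(-q/32)$, which gives $q\le66$.

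Thus $|S_i|$ lies in $[r-2,\,r+66\lambda]$, an interval independent of $i$. At most $2^n/\sqrt n$ subsets of $X$ have any given size. Adding both cases to the at most $h+1$ essential epochs that are not late yields
$$E_n\le2^{n-2}+3\cdot2^{n-\lambda}+1+(66\lambda+3)\,2^n/\sqrt n.\qquad∎$$

## 3 State complexity of monitors

We now show that the reduced observer is asymptotically optimal. The examples use two states to create new sets and the other $n-2$ states to store them.

### 3.1 Unrestricted alphabets

Let $m=n-2\ge1$ and $Z=\{1,\dots,m\}$. The system $\mathcal A_n$ has states $Z\cup\{x,z\}$, of which $x$ and $z$ are initial and only $x$ is nonsecret. Every event leads from $z$ to both $z$ and $x$. There are two kinds of events, all observable.

- For nonempty $U\subseteq Z$, the event $\mathsf{write}_U$ leads from $x$ to every state of $U$ and loops at every state of $Z$.
- For $Y\subseteq Z$, the event $\mathsf{erase}_Y$ leads from $x$ to $z$ and loops at every state of $Z\setminus Y$.

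We call $\mathsf{erase}_\emptyset$ a *blank*. A string of writes and blanks is *irredundant* if no written set is contained in a set written earlier.

**Proposition 3.** *Distinct irredundant strings of length $K-1$ lead to distinct states in every monitor for $\mathcal A_n$.*

*Proof.* The set of the current epoch is always $\{x\}$. If the next event is an erase, this set contains $z$ from then on. If the next event is $\mathsf{write}_U$, the set becomes $U$ and is unchanged by further writes and blanks. In particular, all strings of writes and blanks are safe.

Take such a string of length $K-1$, and append $i-1$ blanks followed by $\mathsf{erase}_Y$. The window now starts at epoch $i-1$. The result is therefore unsafe exactly when a subset of $Y$ was written at step $i$ or later. So the monitor's state determines, for each $Y$, the last step at which a subset of $Y$ was written, if any.

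Suppose two irredundant strings differ at step $i$. By symmetry, we may assume that the first writes some $U$ there and the second does not write a subset of $U$ there. For $Y=U$, the last such step is $i$ in the first string and is not $i$ in the second. ∎

**Theorem 1.** *For either type of secret, all $n\ge3$, and all $K\ge2$,*
$$\log\mathrm{mon}(n,K)=\Bigl(1+O\Bigl(\frac1K+\frac{\log n}{\sqrt n}\Bigr)\Bigr)\min\{K,2^{n-2}\}\,\max\{n,\log K\}.$$

*Proof.* Write $\mu=\min\{K,2^{n-2}\}$ and $\nu=\max\{n,\log K\}$. The first two terms of (2) total at most $\nu+4\mu$, and the logarithm in the third is at most $\nu+1$. Proposition 2 now gives the upper bound.

For the lower bound, let $M=2^m-1$ and $d=\min\{K-1,M\}=\mu-1$. Write $(a)_d=a(a-1)\cdots(a-d+1)$, and recall that $(a)_d\ge(a/\mathrm e)^d$ for integers $a\ge d$.

There are $(M)_d$ sequences of $d$ distinct nonempty subsets of $Z$. Each is determined by its list of sizes together with the result of stably sorting it by size. Hence at least $(M)_d/m^d$ of them have nondecreasing sizes.

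Writing such a sequence at any $d$ of the $K-1$ steps, with blanks elsewhere, gives an irredundant string. By Proposition 3,
$$\mathrm{mon}(n,K)\ge\binom{K-1}{d}\frac{(M)_d}{m^d}=\frac{(\max\{K-1,M\})_d}{m^d}\ge\Bigl(\frac{2^\nu}{8\mathrm en}\Bigr)^{\mu-1}.\qquad∎$$

**Remark 1.** In $\mathcal A_n$, a blank is possible from every state and preserves safety. If all events are controllable, the maximally permissive supervisor therefore allows exactly the strings whose prefixes are all safe, and it is deadlock-free. The same lower bound applies to its number of states. ◊

### 3.2 Fixed alphabets

The system $\mathcal A_n$ has exponentially many events. This is necessary for the exponent $nK$, because of the bound $O((\ell+1)^K2^n)$. It is not necessary for the degree of the polynomial.

**Theorem 2.** *Fix $n\ge3$ and let $K\to\infty$. Every $n$-state system has monitors with $O(K^{E_n})$ states. Some fully observable system with $n$ states and six events requires $\Omega(K^{2^{n-2}-1})$ states.*

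*Proof.* The upper bound is (2). For the example, keep the states and labels of $\mathcal A_n$, with $x$ as the only initial state. Each event below loops at every state for which nothing else is specified.

| Event | Effect |
|---|---|
| $\mathsf{fork}$ | $x$ leads to $x$ and $z$ |
| $\mathsf{swap}$ | $x$ and $z$ are exchanged |
| $\mathsf{copy}$ | $z$ leads to $z$ and $1$ |
| $\mathsf{turn}$ | $Z$ is rotated cyclically |
| $\mathsf{drop}$ | $z$ has no transition |
| $\mathsf{kill}$ | $1$ has no transition |

During $m$ turns, each element of $Z$ occupies position $1$ once and then returns to its place. We use this to imitate the events of $\mathcal A_n$. Put $\Lambda=2m+3$.

- A *write block* for $U$ starts with $\mathsf{fork}\,\mathsf{swap}$. It continues with $m$ turns, each preceded by $\mathsf{copy}$ if the element at position $1$ belongs to $U$. It ends with one or more drops, so that its length is $\Lambda$.
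- A *blank block* is $\mathsf{drop}^\Lambda$.
- An *erasure* of $Y$ consists of $m$ turns, each preceded by $\mathsf{kill}$ if the element at position $1$ belongs to $Y$.

One run moves to $z$ at each fork and is at $x$ at all other times. It covers every epoch except those immediately after a fork. The set of such an epoch changes from $\{x\}$ to $\{z\}$ and then, by the end of its block, to $U$. It stays nonempty during later blocks and equals $U$ between them.

Take a string of $K'=\lfloor K/\Lambda\rfloor-1$ blocks, and let $1\le i\le K'$. Append drops and then an erasure of $Y$, making the total length $(i-1)\Lambda+1+K$. The erasure has at most $2m<\Lambda$ events. Throughout it, the window therefore contains the fork epochs of exactly the write blocks numbered $i$ or higher.

A violation thus occurs if and only if one of these blocks wrote a subset of $Y$. As in Proposition 3, distinct irredundant sequences of blocks lead to distinct monitor states. There are at least $\binom{K'}{2^m-1}$ such sequences. ∎

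## 4 Enforcement of separate $K$-step opacity

Large monitors do not by themselves make a decision problem hard, as the verification algorithm of [5] shows. In this section we develop the tools needed to prove that enforcement is hard.

### 4.1 Supervision & obfuscation

We consider basic forms of the two mechanisms proposed for further study in [1]. The input contains a system and $K$ in binary.

**Definition 4 (Supervision).** Given controllable events $\Sigma_c\subseteq\Sigma_o$, a supervisor disables a subset of $\Sigma_c$ after each observation. It is a *solution* if every closed-loop observation is safe and every closed-loop run can be extended, in the closed loop, to a run with one more observable event.

The second condition is the observation extendability of [1]. Without it, one could disable all controllable events and simply verify the result. The closed loop keeps all runs with a permitted observation, so it does not matter whether the intruder knows the supervisor.

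**Definition 5 (Obfuscation).** Given a partition of $\Sigma_o$ into *classes*, an obfuscator replaces each observed event, online, by an event of the same class. It is a *solution* if its output is always a safe observation of the system.

Each problem asks whether a solution exists.

**Observation 1.** For $K\ge1$ and $\ell\ge2$, both problems are decidable in time $2^{O(n+K\log\ell)}$. Use the monitor that stores the last $K+1$ observed events and the estimate preceding them, or the whole observation if it is shorter.

For supervision, delete the unsafe states. Then repeatedly delete any state that has an uncontrollable transition to a deleted state, or whose estimate contains a system state with no next observable event leading to a remaining state. A solution exists exactly when the initial state remains. For obfuscation, solve the safety game on pairs consisting of the estimate of the true observation and the monitor state of the output. ◊

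To treat both problems at once, define an *arena* as a fully observable system with a partition of its events such that:

- all classes are singletons, except possibly two designated classes $\Sigma_0,\Sigma_1$, which may be equal;
- a secret initial state $z$ loops on all events and has no other incoming transitions.

In each step of the associated game, the *environment* picks a class and the *defender* picks an event in it. The defender wins if every string produced is safe.

**Proposition 4.** *An arena can be converted in polynomial time into an instance of either problem that is solvable exactly when the defender has a winning strategy. At most three states and one event are added.*

*Proof.* The arena generates every string, so it is itself the required obfuscation instance. A strategy gives an obfuscator, and feeding an obfuscator a fixed representative of each class gives a strategy.

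For supervision, let $\Sigma_c=\Sigma_0\cup\Sigma_1$. Add secret initial states $y_0,y_1$, entered from $z$ on every old event. The state $y_\beta$ returns to $z$ on $\Sigma_\beta$ and has no other transitions. Also add a nonsecret state, and an observable, uncontrollable event $\mathsf{quit}$ that leads to it from itself and from every old state.

The safety of old strings is unchanged. Appending quits preserves safety, since covering runs never end in $y_0$ or $y_1$. All other states can quit, and both $y_0$ and $y_1$ are in the estimate of every old string. Extendability therefore says exactly that the supervisor enables an event of each $\Sigma_\beta$ after every permitted old string. A solution thus yields a winning strategy, and conversely. ∎

### 4.2 Checkers & delay lines

We build arenas from components called *gadgets*. The events of $\Sigma_0\cup\Sigma_1$ are *play events*. They are tuples of bit fields, one bit $\beta$ of which specifies the class. All other events are *challenges*.

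Besides $z$, the arena has a nonsecret initial state $h$ that loops on play events, and a nonsecret state $\top$ that loops on all events. Each gadget has its own states and challenges. On a challenge, the only transitions other than the loops at $z$ and $\top$ lead from states of its gadget to $\top$.

An infinite string of play events *passes* a gadget if $\gamma\chi$ is safe for each prefix $\gamma$ and each challenge $\chi$ of that gadget. Strings of play events are always safe because of $h$. If $\gamma\chi$ is safe, so are its extensions, because its covering runs end in $\top$. The defender therefore wins exactly when it can answer every sequence of bits $\beta$ with a string that passes all gadgets.

A *checker* is a partial deterministic automaton over the play events. Its states are nonsecret and lead to $\top$ on its single challenge. A string passes exactly when the checker never blocks.

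Now let $u_t,v_t\in\{0,1\}^w$ be two fields of the $t$th play event. A *delay line* of width $w$ and delay $D$ is a gadget that is passed exactly when
$$v_t=u_{t-D}\quad\text{for all }t>D.\tag{3}$$

The obvious implementation, which we call a *short line*, has $O(wD)$ states. These are $(i,r,a)$ and $o_r$, for $1\le i\le D$, $1\le r\le w$, and $a\in\{0,1\}$. All are initial and nonsecret. A play event leads from $h$ to $(1,r,u[r])$, from $(i,r,a)$ to $(i+1,r,a)$ for $i<D$, and from $(D,r,v[r])$ to $o_r$. The challenge $\chi_r$ leads from $o_r$ to $\top$.

Separate opacity permits a much smaller implementation, because the data of different epochs can share states. For sufficiently large $K$, put
$$b=\lceil\log K\rceil,\qquad Q=\lfloor(K-2)/b\rfloor,\qquad P=bQ,$$
so that $P\le K-2<2P$. Let $\sigma_1\sigma_2\cdots$ list the $b$-bit numerals $0,1,\dots,Q-1$ periodically, least significant bit first. A string of play events is *correctly clocked* if a designated bit of its $t$th event equals $\tau_t=\sigma_t\oplus\sigma_{t+b}$ for all $t$.

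**Observation 2.** The blocks $\sigma_{t+1}\cdots\sigma_{t+b}$ and $\sigma_{t+kb+1}\cdots\sigma_{t+kb+b}$ are equal if and only if $Q$ divides $k$.

To see this, let $i=t\bmod b$. Such a block consists of the top $b-i$ bits of a numeral $a$ and the bottom $i$ bits of its successor modulo $Q$. Subtract one, modulo $2^i$, from the bottom bits and join them to the top bits. The result is $a$ if $a\le Q-2$, and is at least $Q-1$ if $a=Q-1$. Hence the block determines $a$. ◊

**Proposition 5 (Long line).** *There is a gadget with $O(w+\log K)$ states and $w$ challenges that, on correctly clocked strings, is a delay line of width $w$ and delay $P$.*

*Proof.* The gadget has one nonsecret state $x$, which is its only initial state. Its secret states are $c_0,\dots,c_b$, $p(i,a)$, $d(r,a)$, and $o_r$, for $1\le i\le b$, $1\le r\le w$, and $a\in\{0,1\}$. A play event with fields $u,v,\tau$ has the transitions
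$$\begin{aligned}
&z\to x, &&x\to c_0,\ p(i,0),\ d(r,u[r])\quad\text{for all }i,r,\\
&c_i\to c_{i+1}\ \ (i<b), &&c_b\to c_1,\\
&p(i,a)\to p(i+1,a)\ \ (i<b),\quad &&p(b,a)\to p(1,a\oplus\tau),\\
&d(r,a)\to d(r,a), &&d(r,v[r])\to o_r.
\end{aligned}$$
The challenge $\chi_r$ leads to $\top$ from $x$, from $c_0,\dots,c_{b-1}$, from every $p(i,1)$, and from $o_r$.

Consider $\gamma\chi_r$, where $\gamma$ is correctly clocked and has length $t'$. A run reaching $\top$ visits $x$ exactly once and is otherwise secret before $\top$. The run that is at $x$ in epoch $t'$ covers epochs $t'$ and $t'+1$.

For $1\le t\le t'$, epoch $t-1$ can be covered only by the runs that leave $x$ at step $t$. Call $t'-t$ their *age*. The epoch is in the window exactly when this age is at most $K-2$.

Unless the age is a positive multiple of $b$, one of these runs is in $\{c_0,\dots,c_{b-1}\}$ before the challenge, and the epoch is covered. If the age is $kb>0$, the $b$ runs in the $p$-states carry the bits
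$$\bigoplus_{j=0}^{k-1}\tau_{t+i+jb}=\sigma_{t+i}\oplus\sigma_{t+i+kb}\qquad(1\le i\le b).$$
By Observation 2, one of these bits is $1$ exactly when the age is not a multiple of $P$. In that case the epoch is again covered.

Since $P\le K-2<2P$, only age $P$ remains, and it occurs exactly when $t'>P$. At that age the only route to $\top$ is through $o_r$. This route exists exactly when $v_{t'}[r]=u_{t'-P}[r]$, which proves (3). ∎

## 5 Complexity of enforcement

We first match Observation 1 up to a constant factor in the exponent, and then consider that factor.

### 5.1 An unconditional lower bound

Algorithms are deterministic multitape Turing machines. A polynomially related model would change only the constant $c$.

**Theorem 3.** *There are constants $c>0$ and $\ell_0$ with the following property. Take any algorithm deciding supervision or obfuscation. For all sufficiently large $n$, all $1\le K\le2^{cn}$, and all $\ell_0\le\ell\le2^n$, there is a fully observable instance with this $K$, at most $n$ states, and at most $\ell$ events on which the algorithm takes at least*
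$$2^{c(n+K\log\ell)}$$
*steps.*

*Proof.* We simulate an alternating machine and then diagonalize.

*The machine.* Fix a universal machine that, given a string $\pi$ consisting of a program and parameters, runs the program on $\pi$ with at most quadratic overhead. We use the identity $\mathrm{ASPACE}(s)=\mathrm{DTIME}(2^{O(s)})$ of [14]. Together with tape compression, it gives a fixed alternating one-tape machine $\mathcal M$ with the following behavior. Started on a tape $\vdash\pi\#\cdots\#\dashv$ of length $s$, it stays on this tape, halts on every branch, and accepts exactly when the universal machine accepts $\pi$ within $2^s$ steps.

We may assume that branching is binary. We encode a configuration by $s$ symbols of $\kappa$ bits each, where $\kappa$ is an absolute constant. Halting configurations are their own successors.

*The arena.* Let $w$ be a multiple of $\kappa$ and let $s=Pw/\kappa$. Play events have fields $u,v$ of $w$ bits and six single bits $\beta,\alpha,\sigma,\sigma',\tau,\eta$. We use four gadgets.

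1. A short line of width $1$ and delay $b$ enforces $\sigma_t=\sigma'_{t-b}$ for $t>b$.
2. A checker reads the $\sigma$- and $\sigma'$-fields as $b$-bit numerals. It verifies that the first $\sigma$-numeral is $0$, that each $\sigma'$-numeral is the successor modulo $Q$ of the accompanying $\sigma$-numeral, and that $\tau=\sigma\oplus\sigma'$. It also verifies that $\eta=1$ exactly at the last bit of each $\sigma$-numeral equal to $Q-1$. It stores a position, a carry, and a constant number of flags, so it has $O(b)$ states.
3. A long line connects $u$ and $v$.
4. A second checker divides the play into *rounds*, each ending when $\eta=1$. In the first round, the $u$-fields must spell the initial configuration. In each later round, they must spell a nonrejecting successor of the configuration spelled by the $v$-fields. Universal choices are resolved by the first $\beta$ of the round, and existential choices by its first $\alpha$. The successor relation is a local condition, so $O(|\pi|)$ states suffice.

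The first two gadgets are passed exactly by the intended clock, whose rounds have length $P$. Given this clock, Proposition 5 forces each round to read what the previous round wrote. A string passing all four gadgets therefore describes a nonrejecting computation whose universal choices are made by the environment. Conversely, the defender can transcribe an accepting strategy of $\mathcal M$. Hence the defender wins if and only if $\mathcal M$ accepts.

After Proposition 4, the instance has $O(|\pi|+w+\log K)$ states and at most $2^{2w+7}$ events.

There is also a simpler variant for any tape length $N\ge|\pi|+2$. Replace gadgets 1–3 by a short line of width $w=\kappa$ and delay $N$, and a checker that verifies $\eta$ by counting modulo $N$. This variant has $s=N$, has $O(N)$ states, and works for every $K$.

*The parameters.* Let $N=\lfloor n/C\rfloor$ for a large absolute constant $C$. Let $w$ be the largest multiple of $\kappa$ not exceeding $\min\{N,(\log\ell)/4\}$. For large $\ell_0$ and $n$, we have $w=\Theta(\log\ell)$ and $2^{2w+7}\le\ell$.

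Use the long line if $K$ exceeds a large absolute constant $K_0$ and $Pw/\kappa\ge N$. Otherwise $K\log\ell=O(n)$, and we use the simpler variant. In both cases,
$$s\ge N\qquad\text{and}\qquad s=\Omega(n+K\log\ell).$$
If $|\pi|\le N-2$ and $\log K\le N$, the instance has at most $n$ states.

The instance can be constructed from $\pi$ and the parameters in time $(N2^w)^{O(1)}$. For large $n$ this is at most $2^{s/8}$, because $s\ge N$ and either $w=\kappa$ or $s/w\ge(K_0-2)/(2\kappa)$.

*Diagonalization.* Let $\mathcal D$ be the given algorithm. Let $\pi$ consist of the parameters $N,K,w$, the choice of variant, and the following program: construct the instance associated with the input string, run $\mathcal D$ on it, and accept if and only if $\mathcal D$ answers "unsolvable."

The length of $\pi$ is $O(\log n+\log K)$ plus a constant depending on $\mathcal D$. For a small absolute $c$ and large $n$, the conditions $|\pi|\le N-2$ and $\log K\le N$ therefore hold.

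Suppose $\mathcal D$ takes at most $2^{s/8}$ steps on the instance associated with $\pi$. Then, for large $n$, the universal machine halts on $\pi$ within $2^s$ steps. Thus $\mathcal M$ accepts exactly when $\mathcal D$ answers "unsolvable." But $\mathcal M$ accepts exactly when the instance is solvable, a contradiction. So $\mathcal D$ takes more than $2^{s/8}$ steps. ∎

**Remark 2.** For verification, weak $K$-step opacity reduces to current-state opacity in polynomial time, even with $K$ in binary [6]. Enforcement with $K=0$ takes time $2^{O(n)}\mathrm{poly}(\ell)$. In the range of Theorem 3, a reduction to $K=0$ that preserves solvability must therefore, on some instance, either take time $2^{\Omega(n+K\log\ell)}$ or produce $\Omega(n+K\log\ell)$ states. For $\ell=2^n$ this is $\Omega(nK)$, the order of the product automaton in [1]. ◊

### 5.2 The leading constant

SETH [17] states that for every $\zeta>0$ there is a $k$ such that satisfiability of $k$-CNF formulas with $V$ variables cannot be decided in time $O(2^{(1-\zeta)V})$.

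**Theorem 4.** *Assume SETH, and let $0<\varepsilon<1$ and $C\ge1$. For every sufficiently large fixed $K$, neither supervision nor obfuscation over unrestricted alphabets can be decided in time $O(\ell^C2^{(1-\varepsilon)nK})$.*

*Proof.* Take a nonempty $k$-CNF formula with $V$ variables and exactly $k$ literals per clause. We build an arena in which the environment writes an assignment and the defender must exhibit a falsified clause.

For a constant $p$ chosen below, put
$$B=K-2,\qquad q=\Bigl\lfloor\log\binom{2p}{p}\Bigr\rfloor,\qquad G=\Bigl\lceil\frac{V}{qB}\Bigr\rceil.$$
Create $G$ groups of $2p$ secret *storage states*. Distribute the variables among the *cells* $(t,g)$, with $1\le t\le B$ and $1\le g\le G$, at most $q$ per cell. For each cell, fix a surjection from the $p$-subsets of group $g$ to the assignments of the cell's variables.

Add $z$ and $\top$ as before, a nonsecret initial state $x$, secret states $c_0,\dots,c_{B-1}$, and nonsecret states $o_1,\dots,o_{kp}$. There are three kinds of events.

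- There is a *write* for each set $U$ of storage states meeting every group in exactly $p$ states. It leads from $z$ to $x$, from $x$ to $U\cup\{c_0\}$, and from $c_a$ to $c_{a+1}$ for $a<B-1$. It loops at all storage states.
- A *claim* specifies a clause and, for each of its literals, a $p$-subset for that literal's cell which makes it false. It thus lists $kp$ pairs $(t_i,y_i)$ of a time and a storage state. It leads to $o_i$ from $y_i$, from $x$, and from every $c_a$ with $a\ne B-t_i$.
- The *challenge* $\chi_i$ leads from $o_i$ to $\top$.

The claims form the class $\Sigma_0=\Sigma_1$, and all other classes are singletons. Finally, add a nonsecret path $h_0,\dots,h_{B+1}$ with $h_0$ initial. It advances on $B$ writes and then on a claim. The state $h_{B+1}$ has no transition on challenges. In all remaining cases, the path states lead to $\top$.

Because of this path, a first violation can occur only at a string consisting of $B$ writes $U_1,\dots,U_B$, a claim, and a challenge $\chi_i$, or at an extension of one. If such a string is safe, its covering runs end in $\top$, so its extensions are safe too.

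The string has length $K$, so all its epochs are in the window. The run at $x$ in epoch $B$ covers the last three epochs. For $t\ne t_i$, epoch $t-1$ is covered through $c_{B-t}$. Epoch $t_i-1$ is covered exactly when $y_i\in U_{t_i}$.

A claim therefore survives all challenges exactly when each claimed $p$-subset is contained in, and hence equals, the one written. So the defender wins if and only if the formula is unsatisfiable.

For fixed $k$, $p$, and $K$, Proposition 4 gives an instance with $n=2pG+O(1)$ and $\ell\le2^{2pG}+O(V^k)$. Constructing it and running the supposed algorithm takes time $\mathrm{poly}(V)\,2^{\theta V}$, where
$$\theta=\frac{2p}{q}\cdot\frac{C+(1-\varepsilon)K}{K-2}.$$
Since $2p/q\to1$, we can fix $p$ so that $\theta\le1-\varepsilon/2$ for all sufficiently large $K$. These choices do not depend on $k$, which contradicts SETH. ∎

Table 1 collects the bounds.

| Task | Range | Worst-case complexity |
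|---|---|---|
| Verification of the weak notion [5] | all $K$ | time at most $2^n\mathrm{poly}(n,\ell)$ |
| Secret observer [1] | all $K$ | $O(2^{n(K+3)})$ states |
| Optimal monitor | $K\le2^{n-2}$ | $2^{(1+o(1))nK}$ states |
| Optimal monitor | $K\ge2^{n-2}$ | $K^{(1+o(1))2^{n-2}}$ states |
| Supervision, obfuscation | $1\le K\le2^{cn}$, $\ell_0\le\ell\le2^n$ | time $2^{\Theta(n+K\log\ell)}$ |

**Table 1.** Complexity of separate $K$-step opacity. The optimal monitor bounds allow arbitrary alphabets and hold as $n,K\to\infty$.

## 6 Conclusion

We have determined how much the secret observer for separate $K$-step opacity can be compressed in the worst case. Its exponent $nK$ is asymptotically optimal up to $K=2^n/4$. For longer windows, keeping only the essential epochs gives a monitor of size polynomial in $K$, and the degree $(1/4+o(1))2^n$ is optimal even with six events. For $K\le2^{cn}$, an exponential dependence on $K$ is also unavoidable when deciding enforceability, although it is absent from verification.

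Some questions remain. We have not determined the second-order term of $E_n$, or the time complexity of enforcement for $K>2^{cn}$. Our examples also use nondeterminism, and we do not know whether deterministic systems with unobservable events can attain the constant $1/4$.
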